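\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Multicalibrated Importance Weights at Every Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Importance weights describe a target distribution $R$ by its ratio to a prior $P$. Gopalan, Reingold, Sharan and Wieder showed that these weights cannot be learned pointwise, but can be multicalibrated for a large collection of sets $\mC$. Their sample bounds grow polynomially with the largest weight to be handled, which in high dimension is typically exponential.

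We show that the number of samples from $R$ need not depend on the size of the weights at all. If $P$ is known and $\mC$ has VC dimension $d$, then $\tilde O(d/\eps^4)$ samples from an arbitrary $R$ yield a distribution $Q=wP$ that agrees with $R$ to within $\eps$ on every event $\{x\in C,\ a\le w(x)\le b\}$ with $C\in\mC$. No divergence, moment, ratio bound or domain size enters. If $P$ can only be sampled, an oracle-efficient algorithm pays for large weights in time and in samples from $P$, but not in samples from $R$.

We also determine the cost of multicalibrated partitions, with the error averaged over states. Every pair of distributions has a randomized $\alpha$-multicalibrated partition with $2^{O(1/\alpha)}$ states, and one can be learned from $d\cdot\poly(1/\alpha)+2^{O(1/\alpha)}$ target samples. The exponential term is necessary, both for states and for samples. Deterministic partitions can require doubly exponentially many states in $d$.
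\end{abstract}

\tableofcontents

\section{Introduction}

Suppose an analyst has a good model $P$ of normal activity on a network, and a small sample from the distribution $R$ of today's activity. She wants to know which events have become more common, and by how much. The answer is given by the importance weights $w^*(x)=R(x)/P(x)$. The events that matter most to her have enormous weights: they were nearly impossible under $P$ and are now routine.

Gopalan, Reingold, Sharan and Wieder \cite{GRSW} asked what can be learned about $w^*$ when nothing is assumed about the two distributions. They ruled out pointwise accuracy and proposed guarantees for each set in a collection $\mC$ instead. Their tool is a \emph{multicalibrated partition}, which divides the domain $\X$ into states inside which $\mC$ cannot tell $R$ from $P$. The resulting weights obey sandwiching bounds, which express completeness and soundness on each $C\in\mC$.

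\subsection{The Cost of Large Weights}

These guarantees weaken as the weights grow. The algorithm of \cite{GRSW} draws $\poly(1/\beta)$ samples from each distribution, and it exempts a state $T_0$ with $P(T_0)\le\beta$ from calibration. Its iteration bound grows with the KL divergence, and its sandwiching error grows with $\E_P[w^2]$. The follow-up \cite{GNRSW} avoids exceptional states when $1/K\le w^*\le K$, using $\poly(\log K)$ states and $\poly(K)$ time and samples.

In high dimension this is a serious restriction. Let $P$ be uniform on $\{0,1\}^n$, and let $R$ have independent bits of mean $0.6$. Almost all of $R$ lies in a set of $P$-measure $e^{-\Omega(n)}$. For $\beta=1/\poly(n)$, the exempt state may therefore contain nearly every point that the analyst will see.

If $P$ is only sampled, some cost is unavoidable, since telling $P(C)=1/K$ from $P(C)=2/K$ takes $\Omega(K)$ samples from $P$. But the prior is often known or cheap to simulate, while the target data are scarce. We therefore ask whether a number of samples from $R$ that depends only on $\mC$ and the accuracy suffices for \emph{all} pairs $(P,R)$.

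\subsection{Multicalibration at Every Scale}

Let $Q=wP$. We require
\begin{equation}\label{eq:interval}
\bigl|R(C\cap\{w\in I\})-Q(C\cap\{w\in I\})\bigr|\le\eps
\quad\text{for every $C\in\mC$ and every interval $I$.}
\end{equation}
For example, if a tenth of $R$ lies in $C$ and receives weight about $10^{100}$, then the points of $C$ with that weight must have $P$-measure about $10^{-101}$. Taking only $I=[0,\infty)$ gives multi-accuracy, which can be achieved by memorizing the sample. For a diffuse $R$, memorization fails \eqref{eq:interval} at $I=\{0\}$.

\begin{theorem}\label{thm:weights}
Let $P$ be known and let $\mC$ have VC dimension $d$. There is an algorithm that, for every $R$, draws $O(d\,\eps^{-4}\log^6(1/\eps))$ samples from $R$ and with probability $0.9$ returns a function $w:\X\to[0,\infty)$ that has $\E_P[w]=1$ and satisfies \eqref{eq:interval}.
\end{theorem}

The difficulty is that the weights may occupy arbitrarily many orders of magnitude. Both a KL potential and a union bound over thresholds depend on how many. We instead consider a game between weights and tests. We show that each mixture of tests can be answered using only $O(1/\eps)$ weight values, selected by a rule that is stable under perturbation. Different mixtures need different values, but generalization depends only on their order. We may therefore play the game on one small sample for as many rounds as we like.

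\subsection{Partitions without Assumptions}

A partition asks for more than \eqref{eq:interval}, because errors in different states may not cancel. If state $S$ has weight $u_S$, we call the partition $\alpha$-multicalibrated when
\begin{equation}\label{eq:partition}
\sum_S\bigl|R(C\cap S)-u_S\,P(C\cap S)\bigr|\le\alpha\quad\text{for every }C\in\mC .
\end{equation}
This is the averaged condition of \cite{GNRSW}, with the weights made part of the output. We allow the state of a point to be chosen at random.

\begin{theorem}\label{thm:partition}
\begin{enumerate}
\item[(a)] Every pair $(P,R)$ has a randomized partition with $2^{O(1/\alpha)}$ states that is $\alpha$-multicalibrated for the collection of all subsets of $\X$.
\item[(b)] Let $P$ be known and let $\mC$ have VC dimension $d$. A randomized partition with $2^{O(1/\alpha)}$ states that is $\alpha$-multicalibrated for $\mC$ can be learned, with probability $0.9$, from $O(d/\alpha^{10})+2^{O(1/\alpha)}$ samples from $R$.
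\end{enumerate}
\end{theorem}

Thus any two populations admit a summary of $O(1/\alpha)$ bits, conditioned on which every fixed test is nearly balanced on average. Merging points of similar weight cannot achieve this, since there may be arbitrarily many scales. Our construction takes the $R$-mass of a state from points of larger weight and its $P$-mass from points of smaller weight. With harmonic mixing proportions, the mismatch between the two is a discrete Hilbert transform, which is bounded.

The exponential term and the randomization are both necessary.

\begin{theorem}\label{thm:lower}
Let $\alpha$ be smaller than a suitable absolute constant.
\begin{enumerate}
\item[(a)] There are a prior $P$ and a collection $\mC$ of VC dimension $O(1/\alpha)$ with the following properties. For some $R$, every randomized $\alpha$-multicalibrated partition has $2^{\Omega(1/\alpha)}$ states. Any learner that achieves \eqref{eq:partition} with probability $0.9$ for all $R$ needs $2^{\Omega(1/\alpha)}$ samples, however many states it uses.
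\item[(b)] For every $P$ and every $\mC$ of VC dimension $d\ge2$, achieving \eqref{eq:partition}, or \eqref{eq:interval} with $\eps=\alpha$, for all $R$ takes $\Omega(d/\alpha^2)$ samples.
\item[(c)] For every $d$ there are $P$, $R$ and $\mC$ of VC dimension at most $d$ for which every deterministic $\frac1{20}$-multicalibrated partition has more than $\frac12e^{(2^d-1)/8}$ states.
\end{enumerate}
\end{theorem}

\subsection{Sample Access to the Prior}

The bounds on target samples remain independent of the range when $P$ too is given by samples, as in \cite{GRSW}. An \emph{optimization oracle} takes finitely many points with real coefficients and returns a set in $\mC$ that maximizes the sum of the coefficients it contains. We charge unit time for oracle calls, membership tests and arithmetic.

\begin{theorem}\label{thm:samples}
Suppose we have sample access to $P$ and $R$ and an optimization oracle for $\mC$. Let $\beta\in(0,1)$. With probability $0.9$ we can compute either of the following, where $T_0$ is an exceptional event with $P(T_0)\le\beta$.
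\begin{enumerate}
\item[(a)] Randomized weights satisfying \eqref{eq:interval} outside $T_0$, from $O(d\,\eps^{-4}\log^6(1/\eps))$ samples from $R$. The time and the number of samples from $P$ are $\poly(d,1/\eps,1/\beta)$.
\item[(b)] A randomized partition with $2^{O(1/\alpha)}$ states satisfying \eqref{eq:partition} with the state $T_0$ omitted, from $d\cdot2^{O(1/\alpha)}$ samples from $R$. The time and the number of samples from $P$ are $\poly(d,2^{1/\alpha},1/\beta)$.
\end{enumerate}
\end{theorem}

\subsection{Summary of Our Contributions}
\begin{enumerate}
\item We learn multicalibrated importance weights for arbitrary pairs of distributions, from a number of target samples that is linear in the VC dimension and independent of the pair.
\item We show that the worst-case size of a randomized multicalibrated partition is $2^{\Theta(1/\alpha)}$, and that the same term governs its sample complexity, additively with $d\cdot\poly(1/\alpha)$.
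\item We give oracle-efficient versions in which neither the number of states nor the number of target samples depends on $\beta$.
\end{enumerate}
Two questions remain open. We place the exponent of $1/\eps$ in Theorem~\ref{thm:weights} only between $2$ and $4$. Also, our oracle is stronger than the weak agnostic learner of \cite{GRSW}, and we do not know whether the weaker one gives the same bounds.

\subsection*{Outline of this Paper}
Section~\ref{sec:def} contains the definitions, and Section~\ref{sec:sandwich} relates them to sandwiching. Section~\ref{sec:alg} presents the learning algorithm. Section~\ref{sec:part} rounds its output to a partition and proves Theorems~\ref{thm:partition} and~\ref{thm:samples}. Section~\ref{sec:related} covers related work. The lower bounds are in Appendix~\ref{sec:gap}, and the derandomization that completes Theorem~\ref{thm:weights} is in Appendix~\ref{sec:proofs}.

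\section{Weights, Partitions and Multicalibration}\label{sec:def}

The domain $\X$ is finite and $P$ has full support. Neither $|\X|$ nor $\min_xP(x)$ appears in any sample bound. We assume $\X\in\mC$, $d\ge1$ and $\eps,\alpha\le1/10$. All implied constants are absolute.

A \emph{randomized weight function} assigns to each $x$ a distribution on a finite subset of $[0,\infty)$. Probabilities under $P$ and $R$ include this randomness. For an event $A$ we write $Q(A)=\E_P[w\,1_A]$.

\begin{definition}\label{def:res}
The weights $w$ are \emph{$\eps$-multicalibrated at resolution $m$} if, for every $C\in\mC$ and every union $U$ of at most $m$ intervals,
\[ |R(C\cap\{w\in U\})-Q(C\cap\{w\in U\})|\le\eps. \]
We add the words \emph{below $K$} if this is required only for $U\subseteq[0,K)$.
\end{definition}

Resolution $1$ is Equation~\eqref{eq:interval}. At resolution $m$, the absolute errors on any $m$ disjoint intervals sum to at most $2\eps$, as one sees by grouping the intervals by sign.

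\begin{definition}
A \emph{randomized partition} is a finite family of nonzero functions $S:\X\to[0,1]$ that sum to $1$, each with a weight $u_S\ge0$. The point $x$ is placed in state $S$ with probability $S(x)$. The partition is \emph{deterministic} if the functions are $\{0,1\}$-valued, and \emph{$\alpha$-multicalibrated} if \eqref{eq:partition} holds.
\end{definition}

The next lemma recovers the formulation of \cite{GNRSW}.

\begin{lemma}\label{lem:balance}
An $\alpha$-multicalibrated partition satisfies $\sum_SR(S)\,|R(C|S)-P(C|S)|\le2\alpha$ for every $C\in\mC$.
\end{lemma}
\begin{proof}
The term for $S$ is at most $|R(C\cap S)-u_SP(C\cap S)|+P(C|S)\,|u_SP(S)-R(S)|$. Apply \eqref{eq:partition} to $C$ and to $\X$.
\end{proof}

The original definition in \cite{GRSW} bounds $|R(C|S)-P(C|S)|$ in each state separately. Under that definition no bound on the number of states can be independent of $(P,R)$, as we note in Appendix~\ref{sec:gap}.

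\section{Sandwiching Bounds at Every Scale}\label{sec:sandwich}

We first check that \eqref{eq:interval} gives completeness and soundness even when $P(C)$ is tiny. For $s>0$ let $\phi_s(v)=\max(0,1-s/v)$, with $\phi_s(0)=0$. This is a soft indicator that the weight $v$ exceeds $s$.

\begin{lemma}\label{lem:sandwich}
If $w$ satisfies \eqref{eq:interval}, then for every $s>0$ and every $C\in\mC$ with $R(C)>0$,
\[
\phi_s\Bigl(\frac{R(C)}{P(C)}\Bigr)-\frac{\eps}{R(C)}\ \le\ \E_{R|_C}[\phi_s(w)]\ \le\ \E_{R|_C}[\phi_s(w^*)]+\frac{\eps}{R(C)} .
\]
\end{lemma}
\begin{proof}
Suppose the superlevel sets of $h:[0,\infty)\to[0,1]$ are intervals. Integrating \eqref{eq:interval} gives $|\E_R[1_Ch(w)]-\E_P[1_C\,w\,h(w)]|\le\eps$.

Taking $h=1-\phi_s$ gives $\E_R[1_C(1-\phi_s(w))]\le sP(C)+\eps$. Together with $\phi_s\ge0$, this is the lower bound. Taking $h(v)=(s/v)1[v>s]$ and $A=C\cap\{w>s\}$ gives
\[
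\E_R[1_C\phi_s(w)]\le R(A)-sP(A)+\eps\le\sum_{x\in C}\max(0,R(x)-sP(x))+\eps=\E_R[1_C\phi_s(w^*)]+\eps.\qedhere
\]
\end{proof}

To compare with \cite{GRSW}, put $\tau=R(C)/P(C)$, $\eta=\sqrt{\eps/R(C)}$ and $t=\tau/\eta$. Averaging $\phi_s(v)$ against the probability density $2t^2/(s+t)^3$ gives $v/(v+t)$. Since $\tau\le\E_{R|_C}[w^*]$, the lemma yields
\[
(1-2\eta)\frac{R(C)}{P(C)}\ \le\ \E_{R|_C}\Bigl[\frac{tw}{t+w}\Bigr]\ \le\ (1+\eta)\E_{R|_C}[w^*].
\]
The lower bound also holds for $w$ itself, because $w\ge tw/(t+w)$. We claim the upper bound only for the softly clipped weights.

\section{Algorithm for Multicalibration at Every Scale}\label{sec:alg}

\begin{theorem}\label{thm:core}
Let $m,K\ge1$. There is an algorithm that draws $O((d+m)\eps^{-4}\log^6(m/\eps))$ samples from $R$, and either knows $P$ or draws $\poly(K,d,m,1/\eps)$ samples from it. It returns randomized weights with values in $[0,K']$, where $K\le K'\le2K$. With probability $0.98$:
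\begin{enumerate}
\item[(i)] the weights are $7\eps$-multicalibrated at resolution $m$ below $K'$;
\item[(ii)] the event $T_0=\{w=K'\}$ satisfies $Q(T_0)\le R(T_0)+7\eps$, and hence $P(T_0)\le2/K$.
\end{enumerate}
For $m=1$ and sampled $P$, it runs in time $\poly(K,d,1/\eps)$ given an optimization oracle.
\end{theorem}

We begin by describing the game. The possible weights are
\[ v_i=(1+\eps)^i-1\qquad(0\le i\le J), \]
where $J$ is the least index with $v_J\ge K$. We set $K'=v_J$. Note that $v_0=0$ and $v_{i+1}-v_i=\eps(1+v_i)$. A \emph{rule} $\pi$ assigns level $i$ to the point $x$ with probability $\pi(i|x)$. Its \emph{residual} under $(P,R)$ is the vector
\[ \Delta_\pi(x,i)=\pi(i|x)\,\bigl(R(x)-v_iP(x)\bigr). \]
The \emph{tests} are the function $-1[i=J]$ and the functions $\pm1_C(x)1_U(i)$, where $C\in\mC$ and $U\subseteq\{0,\dots,J-1\}$ is a union of at most $m$ intervals. We regard the first as the case $C=\X$, $U=\{J\}$. Conclusions (i) and (ii) say that $\langle f,\Delta_\pi\rangle\le7\eps$ for every test $f$.

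\subsection{Answering a Mixed Test}

A \emph{mixed test} is a distribution over tests. We write $f(x,i)$ for its mean, so that $|f|\le1$ and $f(x,J)\le0$. Extend $f$ to real $t\in[0,J]$ by linear interpolation. Equivalently, $f(x,t)=\E_\theta f(x,\lfloor t+\theta\rfloor)$ for $\theta$ uniform in $[0,1)$.

Let $\ell(t)$ be the total variation on $[0,t]$ of the interpolated function $1_U$, averaged over the mixed test. Then $\ell$ is continuous and nondecreasing, $\ell(J)\le2m$, and
\[ |f(x,t)-f(x,t')|\le|\ell(t)-\ell(t')|\quad\text{for all }x. \]
Put $M=\lceil8m/\eps\rceil+1$. Choose \emph{checkpoints} $0=t_1\le\dots\le t_M=J$ with $\ell(t_{l+1})-\ell(t_l)\le\eps/4$. The checkpoints do not depend on $x$, and their number does not depend on $J$.

For a vector $g\in\mathbb R^M$ define
\[
z_1=g_1-2\eps,\qquad z_l=\max\Bigl(g_l-2\eps,\ 2\eps-\min_{k\le l}g_k\Bigr)\ \ (l>1),\qquad A_r(g)=\{l:z_l\le r\}.
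\]
Let $\sigma(g)$ be the following distribution on $[M]$. Draw $r$ uniformly from $[\eps/2,\eps]$, and then draw a uniform element of $A_r(g)$, or return $1$ if this set is empty. Call $g$ \emph{admissible} if $A_{\eps/4}(g)\neq\emptyset$.

\begin{algorithm}[ht]
\caption{The response $\pi_f$ to a mixed test $f$, at a point $x$}
\begin{enumerate}
\item Form the vector $g(x)=(f(x,t_1),\dots,f(x,t_M))$.
\item Draw $l\sim\sigma(g(x))$, and draw $\theta$ uniformly from $[0,1)$.
\item Return the level $i=\lfloor t_l+\theta\rfloor$.
\end{enumerate}
\end{algorithm}

The response uses neither $P$ nor $R$, yet it passes the test $f$ under every pair.

\begin{lemma}\label{lem:response}
Each $g(x)$ is admissible. For all $P$, $R$, $x$ and every $l$ in the support of $\sigma(g(x))$,
\begin{equation}\label{eq:pointwise}
\E_\theta\bigl[f(x,i)\,(R(x)-v_iP(x))\bigr]\le3\eps R(x)+\eps P(x).
\end{equation}
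Hence $\langle f,\Delta_{\pi_f}\rangle\le4\eps$. If $l>1$, then also $f(x,t)>0$ for all $t\le t_l$.
\end{lemma}
\begin{proof}
Write $g=g(x)$. Since $g_M\le0$, there is a first index $l$ with $g_l\le2\eps$. If it is $1$, then $z_1\le0$. Otherwise $g_l\ge g_{l-1}-\eps/4>2\eps-\eps/4$, so $z_l\le\eps/4$. Thus $g$ is admissible, and every $l$ in the support of $\sigma(g)$ has $z_l\le\eps$.

Fix such an $l$. If $l=1$, then $i=0$, $v_i=0$ and $f(x,0)\le3\eps$, which gives \eqref{eq:pointwise}.

If $l>1$, then $g_l\le3\eps$ and $g_k\ge\eps$ for all $k\le l$. By the choice of checkpoints, $f(x,t)\ge3\eps/4$ on $[0,t_l]$. In particular $t_l<J$. Write $t_l=j+\lambda$ with $j$ an integer and $0\le\lambda<1$. Then $\E_\theta f(x,i)=g_l\le3\eps$, and
\[
\E_\theta[v_if(x,i)]=v_jg_l+\lambda(v_{j+1}-v_j)f(x,j+1)\ \ge\ \eps v_j-\eps(1+v_j)=-\eps .
\]
This proves \eqref{eq:pointwise}. Averaging over $l$ and summing over $x$ gives the bound $4\eps$.
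\end{proof}

\subsection{Generalization}

We next show that one small sample is accurate for all responses at once. Put $\Lambda=4\ln M/\eps$.

\begin{lemma}\label{lem:stable}
If $g$ is admissible, then for every $g'\in\mathbb R^M$ and $B\subseteq[M]$,
\[ |\sigma(g)(B)-\sigma(g')(B)|\le\Lambda\,\|g-g'\|_\infty. \]
\end{lemma}
\begin{proof}
Let $\gamma=\|g-g'\|_\infty$. We may assume $\gamma\le\eps/4$, since otherwise the bound exceeds $1$. Write $a(r)=|A_r(g)|$. Each $z_l$ is $1$-Lipschitz in the sup norm. So for $r\ge\eps/2$, both $A_r(g)$ and $A_r(g')$ contain the nonempty set $A_{r-\gamma}(g)$ and are contained in $A_{r+\gamma}(g)$. The uniform distributions on them differ on $B$ by at most
\[ 1-\frac{a(r-\gamma)}{a(r+\gamma)}\le\ln a(r+\gamma)-\ln a(r-\gamma). \]
The integral of the right side over $r\in[\eps/2,\eps]$ equals
\[ \int_{\eps-\gamma}^{\eps+\gamma}\ln a(r)\,dr-\int_{\eps/2-\gamma}^{\eps/2+\gamma}\ln a(r)\,dr\le2\gamma\ln M. \]
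Dividing by $\eps/2$ completes the proof.
\end{proof}

We use the standard consequence of symmetrization and Dudley's chaining (see \cite{Ver}). Suppose a class of $[0,1]$-valued functions has, on every $N$ points, a $\gamma$-cover of size at most $\mathcal N(\gamma)$ in the empirical $L_2$ norm, where $\mathcal N(\gamma)\ge2$. Then for every $\gamma_0\in(0,1/2)$, the expected largest gap between an empirical mean and a true mean is
\begin{equation}\label{eq:dudley}
O\Bigl(\gamma_0+N^{-1/2}\int_{\gamma_0}^1\sqrt{\ln\mathcal N(\gamma)}\,d\gamma\Bigr).
\end{equation}

\begin{lemma}\label{lem:uniform}
Let $0<\xi\le\eps$, and let $D$ be any distribution on $\X$. Let $\hat D$ be the empirical distribution of
\[ N=\bigl\lceil c\,(d+m)\,\eps^{-2}\xi^{-2}\ln^6(m/\xi)\bigr\rceil \]
samples from $D$, where $c$ is a large constant. With probability $0.99$,
\[ \Bigl|\E_{x\sim D}[1_C(x)\pi_f(U|x)]-\E_{x\sim\hat D}[1_C(x)\pi_f(U|x)]\Bigr|\le\xi \]
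for all mixed tests $f$, all $C\in\mC$ and all unions $U\subseteq\{0,\dots,J\}$ of at most $m$ intervals.
\end{lemma}
\begin{proof}
We first eliminate $J$. Let $\mathcal B$ be the family of unions of at most $m$ intervals of $[M]$. Call the maps $x\mapsto\pm1_C(x)1_B\in\mathbb R^M$, with $C\in\mC$ and $B\in\mathcal B$, \emph{basic}. For fixed $\theta$ the map $l\mapsto\lfloor t_l+\theta\rfloor$ is nondecreasing, so it pulls a union of $m$ intervals back to a member of $\mathcal B$. This has two consequences. First, the map $x\mapsto g(x)$ in the response is a convex combination of basic maps. Second, $\pi_f(U|x)=\E_\theta\,\sigma(g(x))(B_\theta)$ for sets $B_\theta\in\mathcal B$ that do not depend on $x$.

It therefore suffices to prove uniform convergence for the class $\mathcal G$ of functions
\[ x\mapsto1_C(x)\,\sigma(g(x))(B), \]
where $C\in\mC$, $B\in\mathcal B$, and $g$ is a convex combination of basic maps that is admissible at every $x$. This class does not depend on $J$.

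Fix $N$ points. By the Sauer--Shelah lemma, the basic maps have at most
\[ W=2(eN/d)^d(M+1)^{2m} \]
restrictions to these points. Given $g$, let $g'$ be the average of $k$ basic maps drawn independently from its convex combination. Hoeffding's inequality and a union bound over the $M$ coordinates give $\E\|g(x)-g'(x)\|_\infty^2=O(\ln M/k)$ for each $x$. So for some $k=O(\Lambda^2\ln M/\gamma^2)$ there is a choice of $g'$ for which $\|g(x)-g'(x)\|^2_\infty$ averages to at most $(\gamma/\Lambda)^2$ over the $N$ points.

By Lemma~\ref{lem:stable}, replacing $g$ by $g'$ moves a function in $\mathcal G$ by at most $\gamma$ in the empirical $L_2$ norm. Hence we may take $\mathcal N(\gamma)=W^{k+1}$, and \eqref{eq:dudley} becomes
\[ O\Bigl(\gamma_0+\Lambda\ln(1/\gamma_0)\sqrt{\ln M\,\ln W/N}\Bigr). \]
Let $\gamma_0$ be a small constant times $\xi$, and let $L=\ln(m/\xi)$. Then $\ln M$ and $\ln(1/\gamma_0)$ are $O(L)$, and $\ln W=O((d+m)L\ln c)$. The second term is therefore $O(\xi\sqrt{\ln c/c})$. For large $c$ the expected gap is at most $\xi/100$, and Markov's inequality finishes the proof.
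\end{proof}

\subsection{The Learning Algorithm}

We use the online conditional gradient algorithm \cite{HK}, \cite[Chapter 7]{Haz}. It is deterministic, and it runs on a polytope of Euclidean diameter $D_0$ against linear payoffs of norm at most $G_0$. In each round it optimizes one linear function over the polytope and plays an explicit convex combination of the points found so far. Its regret after $T$ rounds is $O(D_0G_0T^{3/4})$.

\begin{algorithm}[ht]
\caption{Learning the weights}
\begin{enumerate}
\item Form $\hat R$ as in Lemma~\ref{lem:uniform} with $\xi=\eps$. If $P$ is known, set $\hat P=P$. Otherwise form $\hat P$ in the same way with $\xi=\eps/K'$.
\item Run online conditional gradient for $T$ rounds on the convex hull of the tests, restricted to the supports of $\hat P$ and $\hat R$. When it plays $f_t$, give it the residual $\hat\Delta_{\pi_{f_t}}$ under $(\hat P,\hat R)$ as its payoff vector.
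\item Return the rule $\pi=\frac1T\sum_t\pi_{f_t}$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
If the two supports contain $n$ points in total, then $D_0\le2\sqrt{n(J+1)}$ and $G_0\le1+K'$. For some $T=O((D_0G_0/\eps)^4)$ the regret is at most $\eps T$. By Lemma~\ref{lem:response}, each round has payoff at most $4\eps$. Hence $\langle f,\hat\Delta_\pi\rangle\le5\eps$ for every test $f$.

With probability $0.98$, Lemma~\ref{lem:uniform} holds for both samples. It covers every response, so it covers their average $\pi$, however large $T$ is. Replacing $\hat R$ by $R$ thus changes the value of a test by at most $\eps$. For the prior, write
\[ v_i1_U(i)=\int_0^{K'}1[i\in U,\ v_i>s]\,ds. \]
Each set in the integrand is a union of at most $m$ intervals. So replacing $\hat P$ by $P$ changes the value by at most $K'\cdot\eps/K'=\eps$. This proves (i) and (ii).

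For $m=1$, a linear function is optimized over the tests by one oracle call for each sign and each interval. There are $O(J^2)$ of these, and $J=O(\log(2K)/\eps)$. The checkpoints and the probabilities $\pi_f(i|x)$ are computed from piecewise linear and piecewise constant functions with polynomially many pieces. The running time follows.
\end{proof}

\section{From Weights to Partitions}\label{sec:part}

We now reduce an unbounded number of weight values to a bounded number of states. The analytic input is a truncated form of Hilbert's inequality.

\begin{lemma}\label{lem:hilbert}
Let $(r_s)_{s\in\mathbb Z}$ be finitely supported, and let $y_s=\sum_{l=1}^n(r_{s+l}-r_{s-l})/l$. Then $\|y\|_2\le9\|r\|_2$.
\end{lemma}
\begin{proof}
By Parseval's identity, it suffices to show $2\,|\sum_{l\le n}\sin(l\theta)/l|\le9$ for $0<\theta\le\pi$. The terms with $l\le1/\theta$ contribute at most $1$ to the sum. Sums of consecutive values of $\sin(l\theta)$ are bounded by $1/\sin(\theta/2)\le\pi/\theta$. By Abel summation, the remaining terms contribute at most $\pi$. Finally, $2(1+\pi)<9$.
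\end{proof}

Fix the parameters
\[ n=\lceil e^{1/\alpha}\rceil,\qquad p=\alpha/n,\qquad\rho=\alpha^2p/4,\qquad m=\lceil4/\rho\rceil=2^{O(1/\alpha)}. \]

\begin{lemma}\label{lem:round}
Let $w$ be $\alpha$-multicalibrated at resolution $m$ below $K$, where $K\le\infty$. Suppose we are given a finitely supported distribution $\nu$ with $|\nu(U)-R(w\in U)|\le p$ for every union $U$ of at most $m$ intervals. Then a randomized rule that looks only at $w$ divides the event $\{w<K\}$ into at most $m$ weighted states with
\[ \sum_S|R(C\cap S)-u_SP(C\cap S)|\le42\alpha\quad\text{for every }C\in\mC. \]
\end{lemma}
\begin{proof}
All events below are restricted to $\{w<K\}$. This event has $Q$-mass at most $1+\alpha\le2$.

\emph{Bins and blocks.} Divide the weights into the bins $[0,\alpha)$ and $[\alpha(1+\alpha)^{k},\alpha(1+\alpha)^{k+1})$ for $k\ge0$. Call a bin \emph{heavy} if it is the first bin or has $\nu$-mass at least $\rho$. There are $h\le1/\rho+1$ heavy bins. Scan the other bins in increasing order, and close a \emph{block} as soon as its $\nu$-mass reaches $p$. This gives blocks $G_1,\dots,G_b$ with $b\le1/p$ and $\nu(G_j)\le2p$, and a remainder $G_*$ with $\nu(G_*)<p$.

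Cutting at the ends of the heavy bins and at the right ends of the blocks produces at most $2h+b+1\le m$ intervals. Each heavy bin, each block and $G_*$ is a union of some of them. Hence
\[ R(w\in G_j)\le3p,\qquad R(w\in G_*)\le2p, \]
and for each $C\in\mC$,
\begin{equation}\label{eq:cells}
\sum_{G\text{ a heavy bin or a block}}|R(C\cap\{w\in G\})-Q(C\cap\{w\in G\})|\le2\alpha .
\end{equation}

Each block contains at least $p/\rho=4/\alpha^2$ bins. Let $u_j$ be a bin endpoint with at least $\lfloor2/\alpha^2\rfloor$ bins of $G_j$ on either side. Since $(1+\alpha)^{\lfloor2/\alpha^2\rfloor}\ge1/\alpha$,
\begin{equation}\label{eq:sep}
v\le\alpha u_j\ \text{ for $v$ in an earlier block},\qquad u_j\le\alpha v\ \text{ for $v$ in a later block}.
\end{equation}

\emph{The states.} Each heavy bin becomes a state, weighted by its left endpoint. We add states $S_1,\dots,S_b$ with weights $u_1,\dots,u_b$, and a state $S_0$ with weight $0$. Let $H=\sum_{l=1}^n1/l\ge1/\alpha$ and $\kappa_l=1/(lH)$. For each $l\in[n]$, a point with weight $v\in G_j$ moves
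\begin{itemize}
\item down to $S_{j-l}$ with probability $(1-\alpha)\kappa_l$, provided $j-l\ge1$;
\item up to $S_{j+l}$ with probability $\kappa_l\,v/u_{j+l}$, provided $j+l\le b$.
\end{itemize}
By \eqref{eq:sep}, the upward probabilities sum to at most $\alpha$, so the total is at most $1$. The remaining probability, and all of $G_*$, goes to $S_0$. There are at most $h+b+1\le m$ states.

\emph{The error.} Fix $C\in\mC$. In a heavy bin with left endpoint $u$ we have $0\le w-u\le\alpha(1+w)$. So the heavy states contribute at most $3\alpha$, plus their share of \eqref{eq:cells}.

A point in $G_j$ with $j>n$ reaches $S_0$ with probability at most $\alpha$. So $S_0$ contributes at most $R(S_0)\le\alpha+3np+2p\le6\alpha$.

For the other states, let $r_j=R(C\cap\{w\in G_j\})$ and $q_j=Q(C\cap\{w\in G_j\})$, both taken to be zero for $j\notin[b]$. For $s\in[b]$,
\[
R(C\cap S_s)=(1-\alpha)\sum_l\kappa_lr_{s+l}+e_s,\qquad u_sP(C\cap S_s)=\sum_l\kappa_lq_{s-l}+e'_s .
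\]
Here $e_s\ge0$ comes from upward moves, so $\sum_se_s\le\alpha$. The term $e'_s\ge0$ comes from downward moves. By \eqref{eq:sep} it is at most $\alpha\sum_l\kappa_lq_{s+l}$, so $\sum_se_s'\le2\alpha$. These states therefore contribute at most
\[
4\alpha+\sum_j|r_j-q_j|+\sum_{s=1}^b\Bigl|\sum_l\kappa_l(r_{s+l}-r_{s-l})\Bigr| .
\]
The middle term is the blocks' share of \eqref{eq:cells}. By Cauchy--Schwarz and Lemma~\ref{lem:hilbert}, the last term is at most
\[ \sqrt b\cdot\frac9H\,\|r\|_2\le\sqrt b\cdot9\alpha\cdot3p\sqrt b\le27\alpha. \]
The total is at most $(3+6+4+2+27)\alpha=42\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partition}]
It suffices to achieve error $42\alpha$ and then rescale $\alpha$. For (a), apply Lemma~\ref{lem:round} with $K=\infty$ to $w=w^*$, taking $\nu$ to be its law under $R$.

For (b), apply Theorem~\ref{thm:core} with this $m$, with $\eps=\alpha/14$ and with $K=\max_x1/P(x)$. Since $w^*\le K'$, we have $R(T_0)\le Q(T_0)$. By (i) and (ii), the weights are then $\alpha$-multicalibrated at resolution $m$ on their whole range. As $\log m=O(1/\alpha)$, this uses $O(d/\alpha^{10})+2^{O(1/\alpha)}$ samples.

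Let $\nu$ be the empirical law of $w$ on $O(m^2/p^2)=2^{O(1/\alpha)}$ fresh samples from $R$. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability $0.99$ its distribution function is accurate to within $p/(2m)$ everywhere. Lemma~\ref{lem:round} now applies with $K=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
Part (a) is Theorem~\ref{thm:core} at resolution $1$, with $K=2/\beta$ and with $\eps/7$ in place of $\eps$. For (b), run (a) with $\eps=\alpha/m$. The resulting weights are $\alpha$-multicalibrated at resolution $m$ below $K'$. Estimate $\nu$ as above, apply Lemma~\ref{lem:round} below $K'$, keep $T_0$ as a separate state, and rescale $\alpha$.
\end{proof}

\section{Other Related Work}\label{sec:related}

Multicalibration was introduced for supervised learning in \cite{HKRR}. Its sample complexity there is now known up to logarithmic factors, for both randomized \cite{CLNR} and deterministic \cite{NR} predictors. One can apply these results to a classifier that separates $R$ from $P$. However, its calibration error is multiplied by about $K$ when converted to weights of size $K$, so this reduction again uses $\poly(K)$ target samples. Farina and Perdomo \cite{FP} construct generative models that pass tests of quantities such as class probabilities and moments. The MaxEnt method \cite{DPS} also works from a known prior. It gives multi-accuracy, which \cite{GRSW} showed to be insufficient for sandwiching.

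In density ratio estimation, the difficulty caused by large weights is called the density chasm \cite{RXG}. Recent work on unbounded ratios \cite{LFSG,WG} estimates the ratio, or a truncation of it, within a function class. We assume no model for the ratio. Theorem~\ref{thm:partition}(a) can be viewed as a finite, approximate version of the balancing scores of Rosenbaum and Rubin \cite{RR}.

Several of our tools come from earlier work. Calibration error over intervals is studied in \cite{AGTTX,RSBRW}. Answering a test near a sign change goes back to \cite{Fos,VTS}, and games between predictors and tests were used for multicalibration in \cite{GJNPR,HJZ}. The random radius in Lemma~\ref{lem:stable} is familiar from metric decompositions \cite{FRT}, and the sampling step in Lemma~\ref{lem:uniform} is Maurey's \cite{Pis}. The new step in Section~\ref{sec:alg} is to combine these with checkpoints, which makes the class of responses independent of the range.

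The rounding in Section~\ref{sec:part} predicts later blocks from earlier ones, as in selective prediction \cite{Dru,QV}. Its rate reflects the classical link between the Hilbert matrix and the logarithmic norm of triangular truncation \cite{KP}. The covering argument for Theorem~\ref{thm:lower}(c) is of the kind used in one-way communication \cite{KNR,HJLOS}. The split into heavy and light points in Appendix~\ref{sec:proofs} adapts one described in \cite{NR}.

\appendix
\section{Hard Instances for Partitions}\label{sec:gap}

Let $L=\lfloor1/(27\alpha)\rfloor$ and $n=2^L$, and assume $L\ge11$. The domain consists of pairs $(y,b)$ with $y\in\{0,\dots,n-1\}$ and $b\in\{0,1\}$. The prior is $P(y,b)\propto400^{-y}$. For a Boolean function $h$ of $y$, define
\[ R_h(y,b)=\frac{3}{4n}\ \text{ if }b=h(y),\qquad R_h(y,b)=\frac1{4n}\ \text{ otherwise.} \]
Write $y$ in binary, most significant bit first. For $A\subseteq[L]$, let $\chi_A(y)=\pm1$ be the parity of the bits in $A$, and let $C_A=\{\chi_A=1\}$. The collection $\mC$ consists of the sets $C_A$, $\{b=0\}$ and $\{b=1\}$. It has $n+2$ members, so its VC dimension is at most $L+1$.

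Say that a state $S$ is \emph{concentrated at $y$} if this value of the first coordinate has probability more than $1/2$ under $R_h|_S$.

\begin{lemma}\label{lem:conc}
In every $\alpha$-multicalibrated partition for $(P,R_h,\mC)$, the concentrated states carry more than half of $R_h$.
\end{lemma}
\begin{proof}
Let $S$ be a state that is not concentrated. Let $\lambda$ and $\mu$ be the laws of $y$ under $R_h|_S$ and $P|_S$. From the form of $R_h/P$, there is a real number $t$ such that
\[ \tfrac12\,400^{y-t}\mu(y)\le\lambda(y)\le\tfrac32\,400^{y-t}\mu(y)\quad\text{for all }y. \]
Let $a$ be an integer nearest to $t$. Then $\mu(y)\le\lambda(y)/10$ for $y>a$, and $\lambda(y)\le\mu(y)/10$ for $y<a$. So the signed measure $z=\lambda-\mu$ satisfies
\begin{equation}\label{eq:suffix}
z(\{y>a\})\ge\Bigl(1-\frac12-\frac1{10}\Bigr)-\frac1{10}=0.3 .
\end{equation}

Since $z$ has total mass zero, $\{y>a\}$ is a proper suffix. It is therefore a disjoint union of dyadic intervals, at most one of each depth $k\in[L]$. The indicator of a dyadic interval $I$ of depth $k$ is the average of $\pm\chi_A$ over $A\subseteq[k]$, for suitable signs. As $\langle z,\chi_A\rangle=2z(C_A)$, we get $|z(I)|\le2\E_{A\subseteq[k]}|z(C_A)|$.

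Choose $k\in[L]$ uniformly, and then $A\subseteq[k]$ uniformly. By \eqref{eq:suffix},
\[ \E_{k,A}\,|R_h(C_A|S)-P(C_A|S)|\ge0.15/L. \]
The distribution of $A$ does not depend on $S$. If the states that are not concentrated carried at least half of $R_h$, then for some $C_A$ the sum in Lemma~\ref{lem:balance} would be at least $0.075/L>2\alpha$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) The marginal of $y$ under $R_h$ is uniform, so a concentrated state has mass less than $2/n$. By Lemma~\ref{lem:conc}, there are more than $n/4$ states.

For the sample bound, choose $h$ uniformly at random, and give the learner at most $n/8$ samples. Condition on the sample, on the learner's coins and on the values of $h$ at the observed $y$. This fixes the partition and its weights. The values of $h$ at the unobserved $y$ remain independent and uniform. Define
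\[ \Gamma=\frac1n\sum_S\ \max\{S(y,b):\ y\text{ unobserved},\ b\in\{0,1\}\}. \]
For every $h$, the states concentrated at observed values carry mass at most $2\cdot\frac18=\frac14$. Those concentrated at unobserved values carry mass at most $2\Gamma$. By Lemma~\ref{lem:conc}, the learner fails unless $\Gamma>1/8$, which we now assume.

Let $Z$ be the sum of the left sides of \eqref{eq:partition} for the sets $\{b=0\}$ and $\{b=1\}$. Flipping $h(y)$ changes $R_h(S\cap\{b=j\})$ by $S(y,j)/(2n)$. So the term of $Z$ indexed by $(S,j)$ has expectation at least $S(y,j)/(4n)$ for every unobserved $y$. Hence $\E Z\ge\Gamma/4>1/32$.

One flip changes $Z$ by at most $1/n$. McDiarmid's inequality gives
\[ \Pr[Z\le1/64]\le e^{-n/2048}\le e^{-1}. \]
Success requires $Z\le2\alpha\le1/64$. So for some $h$, the learner succeeds with probability at most $e^{-1}$.

(b) Let $R$ be supported on $d$ shattered points. Either guarantee yields estimates $Q(C)$ that are within $\alpha$ of $R(C)$ for all $C\in\mC$. Any distribution on the $d$ points that is consistent with these estimates is within $2\alpha$ of $R$ in total variation. Learning a distribution on $d$ points to this accuracy takes $\Omega(d/\alpha^2)$ samples \cite{Can}.

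(c) Let $k=2^d-1$ and $\X=\{0,1\}^k$. Let $\mC$ consist of $\X$ and the sets $C_i=\{x_i=1\}$, so that $|\mC|=2^d$. Let $R$ be uniform, and let $P(x)\propto400^{-x}$, where $x$ is read as an integer. In a deterministic state $S$, the least element $x^S$ has probability at least $1-1/400$ under $P|_S$. Thus
\[ |R(C_i|S)-P(C_i|S)|\ge R(x_i\ne x^S_i\mid S)-1/400. \]
By Hoeffding's inequality, a Hamming ball of radius $k/4$ has $R$-mass at most $e^{-k/8}$. If there are at most $\frac12e^{k/8}$ states, then at least half of the points are farther than $k/4$ from every $x^S$. Averaged over $i$, the sum in Lemma~\ref{lem:balance} is then at least $1/8-1/400>1/10$. So the partition is not $\frac1{20}$-multicalibrated.
\end{proof}

Equation~\eqref{eq:suffix} holds for every $n$, and it explains why we average over states. If every state must balance all the thresholds $\{y>a\}$ to within less than $0.3$, then every state is concentrated. This forces more than $n/2$ states, although thresholds have VC dimension $1$.

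\section{Additional Proofs}\label{sec:proofs}

We use one more standard consequence of Dudley's bound and the covering numbers of VC classes (see \cite{Ver}). Let $\mathcal A$ have VC dimension $d'\ge1$. For fixed points $a_j$, fixed reals $Y_j$ and independent uniform signs $s_j$,
\begin{equation}\label{eq:weighted}
\E\sup_{A\in\mathcal A}\Bigl|\sum_js_jY_j1_A(a_j)\Bigr|=O\bigl(\sqrt{d'}\,\|Y\|_2\bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
It suffices to achieve error $O(\eps)$. We modify the algorithm at resolution $1$ so that no randomized point can receive much $Q$-mass, and then fix its coins.

\emph{The sample.} Let $\gamma=\eps^2/d$. Let $J(x)$ be the least $i$ with $v_iP(x)\ge\gamma$, and choose $K$ so large that $J>\max_xJ(x)$. Let $\mC'$ consist of the sets $C\cap\{x:J(x)\ge j\}$ with $C\in\mC$ and $j\ge0$. This collection contains $\mC$, has VC dimension $O(d)$, and does not depend on the sample.

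Draw $N=O(d\,\eps^{-4}\log^6(1/\eps))$ samples, where $N\ge100d/\eps^4$ and $N$ suffices for Lemma~\ref{lem:uniform} applied to $\mC'$ with $m=1$ and $\xi=\eps$. Since $\E\|\hat R-R\|_2^2\le1/N$, with probability $0.98$ the conclusion of that lemma holds and $\|\hat R-R\|_2\le\eps\sqrt\gamma$. Assume both.

\emph{Heavy points.} Let $Z=\{x:\max(\hat R(x),P(x))>\gamma\}$, so that $|Z|\le2/\gamma$. On $Z$ set $w=\hat R/P$. By Cauchy--Schwarz and the triangle inequality,
\begin{equation}\label{eq:heavy}
\sum_{x\in Z}|\hat R(x)-R(x)|\le2\eps,\qquad\sum_{x\notin Z}R(x)^2\le(\sqrt\gamma+\eps\sqrt\gamma)^2\le4\gamma .
\end{equation}
In particular, $Z$ contributes at most $2\eps$ to \eqref{eq:interval}.

\emph{Light points.} For $x\notin Z$,
\[ \hat R(x)\le\gamma\le v_{J(x)}P(x)\le(1+\eps)\gamma+\eps P(x)\le2\gamma. \]
Play the game of Section~\ref{sec:alg} on $\X\setminus Z$, replacing the level $i$ of each response by $\min(i,J(x))$. We claim that \eqref{eq:pointwise} still holds for $(P,\hat R)$. If $t_l\le J(x)$, the level is unchanged. If $t_l>J(x)$, then $l>1$ and the new level is $J(x)$. In that case Lemma~\ref{lem:response} gives $f(x,J(x))>0$, while $\hat R(x)-v_{J(x)}P(x)\le0$, so the left side of \eqref{eq:pointwise} is at most $0$.

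As before, we obtain an average of capped responses whose empirical error on $\X\setminus Z$ is at most $5\eps$ for every test. Now
\[ 1[\min(i,J(x))\ge j]=1[i\ge j]\cdot1[J(x)\ge j], \]
and an interval is a difference of two such tails. By Lemma~\ref{lem:uniform} for $\mC'$, replacing $\hat R$ by $R$ changes the value of an interval test, summed over all of $\X$, by at most $2\eps$. By \eqref{eq:heavy}, restricting the sum to $\X\setminus Z$ costs at most $2\eps$ more. The randomized weights on $\X\setminus Z$ thus have error at most $9\eps$. In particular, their total $Q$-mass is at most $2$.

\emph{Fixing the coins.} Draw $w(x)$ once for each $x\notin Z$, independently, and let $Y_x=R(x)-w(x)P(x)$. Since $w(x)P(x)\le2\gamma$,
\[ \E\|Y\|_2^2\le\sum_{x\notin Z}R(x)^2+2\gamma\sum_{x\notin Z}\E[w(x)]P(x)\le8\gamma . \]
The signed error of the light points on $(C,I)$ is $\sum_{x\notin Z}Y_x1[(x,w(x))\in C\times I]$. Its mean is at most $9\eps$ in absolute value. The sets $C\times I$ have VC dimension $O(d)$. By symmetrization and \eqref{eq:weighted}, the largest deviation from the mean, over all $(C,I)$, has expectation $O(\sqrt{d\gamma})=O(\eps)$. By Markov's inequality it is $O(\eps)$ with probability $0.99$.

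We now have \eqref{eq:interval} with error $O(\eps)$. Taking $C=\X$ and $I=[0,\infty)$ shows that $\E_P[w]=1\pm O(\eps)$. Dividing $w$ by this known number maps intervals to intervals and changes the $Q$-mass of any event by $O(\eps)$. This gives $\E_P[w]=1$ and completes the proof.
\end{proof}

\end{document}
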